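\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eqtri}{\triangleq}
\newcommand{\bX}{\bm{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Universal Lossy Coding for Multiple Encoders with Known Observation
Channels: Existence and a Worst-Case Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

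\begin{document}
\maketitle

\begin{abstract}
Separate encoders observe an unknown finite-alphabet source through a known
memoryless channel and describe it to decoders with side information.
It is shown that all such systems can be coded universally over stationary
ergodic sources if and only if the channel to each encoder has linearly
independent rows. The worst-case cost of universality is then determined.
Consider a smooth family with $m$ parameters, which each encoder can estimate,
and suppose that codes for a known source converge at the usual square-root
speed. Then the minimax redundancy at block length $n$ is
$O(\sqrt m\,n^{-1/4})$. For all $m\le\sqrt n$, this order is attained by a
system with two encoders and one decoder whose redundancy for a known source is
$O((\log n)/n)$. For fixed $m$, one symbol sent from one encoder to the others
restores the order $\sqrt{(\log n)/n}$ if it can take $m+1$ values. In general,
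$m$ values do not suffice.
\end{abstract}

\section{Introduction}
Kuzuoka, Kimura and Uyematsu \cite{KKU} studied a system in which one encoder
describes an unknown stationary ergodic source to several decoders. A known
memoryless channel produces the side information and the target of each decoder.
They proved, without a formula for the rate-distortion region, that ignorance of
the source costs nothing asymptotically. Their encoder finds a short code that
suits the data and announces it.

In this paper there are $K$ encoders, which cannot talk to each other. The $k$-th
encoder sees only the output $S_k$ of a known memoryless channel driven by the
unknown source $X$. The $j$-th decoder receives some of the codewords, has side
information $Y_j$, and estimates a target $Z_j$.

The case $K=1$, $S_1=X$ is the system of \cite{KKU}. It contains the Wyner-Ziv
problem \cite{WZ}, the Heegard-Berger problem \cite{HB} and complementary
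delivery. One decoder with $Z_1=X$ gives the CEO problem \cite{CEO}. The choice
$Z_j=S_j$ gives distributed lossy coding of the observations, and
$Z_1=f(S_1,\dots,S_K)$ gives distributed computation.

With several encoders, learning the source is not enough. The encoders must use
parts of the \emph{same} code, although their estimates differ. We determine when
this is possible and what it costs in the worst case.
\begin{enumerate}
\item Universal codes for stationary ergodic sources exist in every system on a
given observation channel exactly when each encoder can identify the source by
itself (Theorem~\ref{thm:exist}).
\item For regular families with $m$ parameters (Definition~\ref{def:regular}), the
minimax redundancy is $O(\sqrt m\,n^{-1/4})$ (Theorem~\ref{thm:upper}). In the
worst case this order is exact in both $m$ and $n$, for $m\le\sqrt n$
(Theorem~\ref{thm:dim}). In the extremal system, separate encoders can handle
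$o(\sqrt n)$ parameters, whereas linked encoders can handle $o(n)$.
\item Suppose that each encoder identifies the source. For regular Markov
families, the order $n^{-1/4}$ occurs in some system exactly when the
G\'acs-K\"orner common part of the observations does not identify the source
(Theorem~\ref{thm:common}).
\item For regular families with fixed $m$, a link carrying $\log(m+1)$ bits in
total removes the fourth-root term. No smaller link restores the square-root
order in general (Theorem~\ref{thm:link}).
\end{enumerate}
The lower bounds use a distortion measure built for the purpose. We do not claim
that a given classical measure, such as Hamming distortion, attains them.

Universal lossless codes for separate encoders go back to \cite{CK80,Kieffer},
and linked encoders were studied in \cite{Oohama}. For lossy coding with separate
encoders, Reani and Merhav \cite{RM} bound the gap between dithered quantization
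and the optimal region; their bound does not tend to zero. For one encoder, a
known side-information channel is also assumed in \cite{JVW}. The obstruction
caused by indistinguishable noisy sources is studied in \cite{DW}, and inversion
of a known channel is the basis of \cite{DUDE}. The familiar redundancies for one
encoder have order $m(\log n)/n$ \cite{Rissanen,CEG}, or $n^{-1/2}$ up to
logarithmic factors \cite{MW}.

The statistical ideas used here have counterparts in replicable learning. Random
thresholds and the tradeoff between accuracy and agreement appear in \cite{ILPS},
the connection with isoperimetry in \cite{HIKLY}, and topological thresholds of
the form $m+1$ in \cite{CMY,DPVV}. We also use the random partitions of
\cite{CCGGP} and the tensorization argument of Witsenhausen \cite{Wit}. In
replicable learning, agreement is imposed by definition. A source code need not
make any explicit decision, so our converses must first extract decisions from
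arbitrary encoders and show that disagreement costs distortion.

\section{Main Results}
We begin with notation. All alphabets are finite. We write $\log$ for the binary
logarithm, $\ln$ for the natural logarithm, $h$ for the binary entropy, and
$\norm{\cdot}$ for the Euclidean norm. Let $\cK\eqtri\{1,\dots,K\}$ and
$\cJ\eqtri\{1,\dots,J\}$.

Let $\bX=X_1X_2\dots$ be a stationary source on $\cX$. An \emph{observation
channel} is a transition probability
$V\colon\cX\to\cT_1\times\dots\times\cT_K$. Its output is $(T_1,\dots,T_K)$, and
$V_k$ is the marginal channel from $X$ to $T_k$. A \emph{system on $V$} consists
of the following data.
\begin{itemize}
\item The $k$-th encoder observes $S_k=(T_k,N_k)\in\cS_k$. Here $N_1,\dots,N_K$
are strings of fair bits, possibly empty, independent of each other and of
$(X,T_1,\dots,T_K)$.
\item An arbitrary channel generates $\{(Y_j,Z_j)\}_{j\in\cJ}$ from
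$(X,S_1,\dots,S_K)$.
\item The $j$-th decoder is connected to a nonempty set $\cK_j\subseteq\cK$ of
encoders. It has a distortion measure
$d_j\colon\tilde\cZ_j\times\cZ_j\to[0,D_{\max}]$.
\end{itemize}
All channels are memoryless and known, and the bits are drawn afresh at each
time. The $N_k$ represent local data with a known law. They can be absorbed into
$V$ in the direct theorems; only the converses use them.

\begin{definition}
An \emph{$n$-length block code} consists of deterministic mappings
\[
\phi_k\colon\cS_k^n\to\{1,\dots,M_k\},\qquad
\psi_j\colon\prod_{k\in\cK_j}\{1,\dots,M_k\}\times\cY_j^n\to\tilde\cZ_j^n .
\]
Its $k$-th \emph{rate} is $(1/n)\log M_k$. Its $j$-th \emph{distortion} is the
random variable $D_j\eqtri(1/n)\sum_i d_j(\tilde Z_{j,i},Z_{j,i})$, where
$\tilde Z_j^n$ is the output of $\psi_j$. A code \emph{with a link of size $B$}
also has a mapping $\omega\colon\cS_1^n\to\{1,\dots,B\}$, whose value is given to
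every encoder. Unless a link is mentioned, $B=1$.
\end{definition}

\begin{definition}
A pair $(R_\cK,\Delta_\cJ)$ of nonnegative vectors is \emph{achievable} for $\bX$
if, for every $\epsilon>0$ and all large $n$, some $n$-length code has rates at
most $R_k+\epsilon$ and satisfies $\Exp D_j\le\Delta_j+\epsilon$ for all $j$.
\end{definition}

We call a channel \emph{identifying} if the rows of its transition matrix are
linearly independent. Equivalently, its output law determines its input law.

\begin{theorem}\label{thm:exist}
For an observation channel $V$, the following are equivalent.
\begin{enumerate}
\item[(i)] The channels $V_1,\dots,V_K$ are identifying.
\item[(ii)] For every system on $V$, every $(R_\cK,\Delta_\cJ)$ and every
$\delta>0$, there is a sequence of codes with the following property. If $\bX$ is
stationary and ergodic and $(R_\cK,\Delta_\cJ)$ is achievable for $\bX$, then for
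all large $n$ the rates are at most $R_k+\delta$ and
$\Exp D_j\le\Delta_j+\delta$ for all $j$.
\end{enumerate}
\end{theorem}

We turn to the speed of convergence.

\begin{definition}
A \emph{family with $m$ parameters} consists of stationary sources $P_\theta$,
rates $R_k\ge0$, and targets $\Delta_j(\theta)\ge0$, where $\theta$ ranges over a
subset $\Theta$ of the unit ball of $\Real^m$.

Its \emph{minimax redundancy} $\rho_n(B)$ is the infimum of the $\delta\ge0$ for
which a single $n$-length code, with a link of size $B$, has rates at most
$R_k+\delta$ and satisfies
\[
\Exp_\theta D_j\le\Delta_j(\theta)+\delta,\qquad
\forall\theta\in\Theta,\ \forall j\in\cJ .
\]
We write $\rho_n\eqtri\rho_n(1)$. Further, $r_l$ is the infimum of the
$\delta\ge0$ such that, for each $\theta$ separately, some $l$-length code has
rates at most $R_k+\delta$ and satisfies
\begin{equation}
P_\theta\{D_j>\Delta_j(\theta)+\delta\}\le l^{-2},\qquad\forall j\in\cJ .
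\label{eq:known}
\end{equation}
\end{definition}

\begin{definition}\label{def:regular}
A family is \emph{smooth} with constant $\alpha\ge1$ if the following hold for
all $\theta,\theta'\in\Theta$.
\begin{enumerate}
\item[(S1)] $\abs{\Delta_j(\theta)-\Delta_j(\theta')}\le\alpha\norm{\theta-\theta'}$
for all $j$.
\item[(S2)] $\sum_{x^l}P_\theta(x^l)^2/P_{\theta'}(x^l)
\le\alpha e^{\alpha l\norm{\theta-\theta'}^2}$ for all $l$.
\item[(S3)] For all $n$ and $k$, an estimator $\hat\theta_k(S_k^n)$, not depending
on $\theta$, satisfies
$P_\theta\{\norm{\hat\theta_k-\theta}>t\sqrt{m/n}\}\le\alpha e^{-t^2/\alpha}$
for all $t>0$.
\end{enumerate}
It is \emph{regular} if, in addition, $r_l\le\alpha\sqrt{(\ln l)/l}$ for all
$l\ge2$.
\end{definition}

The last condition concerns only codes for a known source. It asks for the speed
familiar from quantization and binning. We do not claim that it always holds, and
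the first part of the next theorem does not need it.

\begin{theorem}\label{thm:upper}
For a smooth family and $2\le l\le n$,
\begin{equation}
\rho_n\le r_l+C\left(\sqrt{\frac{\ln l}{l}}+m\sqrt{\frac{l}{n\ln l}}
+\frac{ml\ln n}{n}\right).
\label{eq:oracle}
\end{equation}
For a regular family, $\rho_n\le C\sqrt m\,n^{-1/4}$ for all $n$. The constant $C$
depends only on $\alpha$, $K$ and $D_{\max}$.
\end{theorem}

Consider the tuples $(t_1,\dots,t_K)$ that $V$ can produce, and join two of them
if they agree in some coordinate. The \emph{common part} $T_0$ \cite{GK} is the
connected component containing $(T_1,\dots,T_K)$. Every encoder knows $T_0$. Let
$V_0$ be the channel from $X$ to $T_0$.

A \emph{Markov family} consists of stationary Markov sources of a fixed order
$s\ge0$ whose transition probabilities have a common positive lower bound. Its
parameter is the law of $X^{s+1}$, and its targets satisfy (S1).

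\begin{theorem}\label{thm:common}
Let $V_1,\dots,V_K$ be identifying. Then every Markov family in every system on
$V$ is smooth, and the following hold.
\begin{enumerate}
\item[(a)] If $V_0$ is identifying, every regular Markov family has
$\rho_n=O(\sqrt{(\ln n)/n})$.
\item[(b)] Otherwise there is a system on $V$, with one decoder and no side
information, and a regular family of memoryless sources such that, for some
$c,C>0$ and all $n$,
\[
c\,n^{-1/4}\le\rho_n\le C\,n^{-1/4}.
\]
The target $\Delta(\theta)$ is the least distortion achievable for $P_\theta$ at
the given rates. A code that knows $\theta$ attains expected distortion at most
$\Delta(\theta)$ with excess rates $O((\log n)/n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dim}
There are absolute constants $c,C,\alpha$ with the following property. For every
$m$ there is a system with $\abs{\cX}=2m$, two encoders with identifying
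channels, and one decoder, together with a family of memoryless sources with $m$
parameters, regular with constant $\alpha$, such that for all $n$
\[
c\min\{1,\sqrt m\,n^{-1/4}\}\le\rho_n\le C\min\{1,\sqrt m\,n^{-1/4}\},
\qquad \rho_n(2^m)\le C\sqrt{m/n}.
\]
The last two sentences of Theorem~\ref{thm:common}(b) hold here too, uniformly in
$m$.
\end{theorem}

In this system each $N_k$ has $2^m$ bits. The rates and $D_{\max}$ are bounded
independently of $m$.

\begin{theorem}\label{thm:link}
Fix $m$.
\begin{enumerate}
\item[(a)] Every regular family with $m$ parameters has
$\rho_n(m+1)=O(\sqrt{(\ln n)/n})$.
\item[(b)] There is a regular family of memoryless sources with $m$ parameters,
in a system with two encoders and one decoder, such that
$\rho_n(B)\ge c\,n^{-B/(2B+2)}$ for some $c>0$, all $B\le m$ and all large $n$.
\end{enumerate}
\end{theorem}

The exact order for $2\le B\le m$ is left open. All the converses remain valid if
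the decoder knows the source. The proofs occupy the next four sections, and three
lemmas are deferred to the appendix.

\section{Proof of Theorem \ref{thm:exist}}
Assume (i) and put $\epsilon\eqtri\delta/3$. For each $k$ there is a real matrix
$A_k$ with $\sum_tV_k(t|x)A_k(t,x')=\one\{x=x'\}$. For $f\colon\cX^l\to\Real$, the
$k$-th encoder can compute
\begin{equation}
\hat f_k\eqtri\frac{1}{n-l+1}\sum_{i=0}^{n-l}\sum_{x^l}f(x^l)
\prod_{v=1}^lA_k(T_{k,i+v},x_v).
\label{eq:estimator}
\end{equation}
Given $X^n$, the mean of $\hat f_k$ is the sliding average of $f$ along $X^n$. Its
conditional variance is $O(1/n)$, because the summands are bounded and disjoint
windows are conditionally independent. By the ergodic theorem,
$\hat f_k\to\Exp f(X^l)$ in probability.

List all codes, of all lengths, with rates at most $R_k+\epsilon$ as
$C_1,C_2,\dots$. Let $g_i$ be the value of $\max_j(\Exp D_j-\Delta_j)$ for $C_i$.
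Since the channels are known, each expected distortion has the form $\Exp f(X^l)$
for a known $f$. Hence the $k$-th encoder has an estimate $\hat g_{k,i}$ that
converges to $g_i$ in probability. We set $\hat g_{k,i}=\infty$ if $C_i$ is longer
than $n$.

Let $L\eqtri\lfloor\sqrt n\rfloor$, and cut the first $L^2$ letters into $L$
segments of length $L$. Give the $t$-th segment the threshold
$\tau_t\eqtri\epsilon(1+t/L)$. On this segment the code works as follows.
\begin{itemize}
\item \emph{Encoder $k$:}
\begin{enumerate}
\item Find the least $i\le n$ with $\hat g_{k,i}\le\tau_t$, taking $i=1$ if there
is none, and send $i$.
\item Apply the $k$-th encoder of $C_i$ to consecutive blocks of the segment.
\end{enumerate}
\item \emph{Decoder $j$:}
\begin{enumerate}
\item Read the index $i$ sent by the first encoder in $\cK_j$.
\item Apply the $j$-th decoder of $C_i$ to the same blocks.
\end{enumerate}
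\end{itemize}
Here and below, the output is arbitrary on leftover letters and on codewords that
do not fit the decoder.

\subsection{Optimality of the Code}
The $k$-th rate is at most $R_k+\epsilon+(L\log n)/n$. Since $(R_\cK,\Delta_\cJ)$
is achievable, $g_{i_0}\le\epsilon$ for some $i_0$. Fix $\eta>0$, and call $t$
\emph{good} if $\abs{\tau_t-g_i}>\eta$ for all $i\le i_0$. The other segments form
a fraction at most $i_0(2\eta/\epsilon+1/L)$.

With probability tending to one, $\abs{\hat g_{k,i}-g_i}\le\eta$ for all $k$ and
all $i\le i_0$. On this event, in a good segment every encoder selects
\[
i(t)\eqtri\min\{i:g_i\le\tau_t\}\le i_0 .
\]
This index does not depend on the data. By stationarity, $C_{i(t)}$ has expected
distortion at most $\Delta_j+2\epsilon$ on every block. The codes
$C_1,\dots,C_{i_0}$ have bounded length, so leftover letters contribute $o(1)$.
Therefore
\[
\limsup_{n\to\infty}\Exp D_j\le\Delta_j+2\epsilon+2D_{\max}i_0\eta/\epsilon .
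\]
Letting $\eta\to0$ proves (ii).

\subsection{The Selection System}\label{sec:selection}
All our converses use one construction. Let $q\colon\cX\to\Real^m$ satisfy
$\norm{q(x)}_1\le1$, let $0<\gamma\le1$, and put $\cU\eqtri\{-1,1\}^m$. The $k$-th
encoder has one fair bit $N_{k,u}$ for each $u\in\cU$. A single decoder, without
side information, receives all codewords. At each time it selects some $u$ and
outputs $(u,b_1,\dots,b_K)$. The target is $(X,N_1,\dots,N_K)$, and the distortion
is
\[
\sum_{k=1}^K\one\{b_k\ne N_{k,u}\}+\gamma\bigl(1-\ip{u}{q(X)}\bigr).
\]
Thus the encoders should describe bits with the same label $u$, and the best
label depends on the source. For a memoryless source $P$ we set
\begin{equation}
R_k=R_0\eqtri1-h(1/4),\qquad
\Delta(P)\eqtri K/4+\gamma\bigl(1-\norm{\Exp_Pq(X)}_1\bigr).
\label{eq:target}
\end{equation}

If $P$ is known, let all terminals use a sign vector $u$ of $\Exp_Pq(X)$. Each
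encoder describes its bits with label $u$ by a binary covering code of length $l$,
radius $l/4$ and rate $R_0+O((\log l)/l)$ \cite{CKbook}. The expected distortion
is at most $\Delta(P)$. By Hoeffding's inequality, the distortion exceeds
$\Delta(P)+2\sqrt{(\ln l)/l}$ with probability at most $l^{-2}$. Hence
\begin{equation}
r_l=O\bigl(\sqrt{(\ln l)/l}\bigr)
\label{eq:selregular}
\end{equation}
with an absolute constant.

Conversely, take any encoders of length $n$ with rates at most $R_0+\delta$ and a
link of size $B$. Lemma~\ref{lem:selection} gives an absolute constant
$\kappa\in(0,1)$ and labels $U_{k,i}=U_{k,i}(S_k^n,\omega)\in\cU$ such that, for
every $P$ and every decoder,
\begin{equation}
\Exp D-\Delta(P)+K\Bigl(\delta+\frac{\log B}{n}\Bigr)
\ge\kappa\nu+\gamma\Bigl(\norm{\Exp q(X)}_1
-\frac1n\sum_{i=1}^n\Exp\ip{\hat U_i}{q(X_i)}\Bigr).
\label{eq:key}
\end{equation}
Here $\hat U_i$ is the label selected by the decoder at time $i$, and
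\[
\nu\eqtri\frac1n\sum_{i=1}^n\sum_{k=1}^K\Pr\{U_{k,i}\ne\hat U_i\}.
\]
Replacing $\hat U_i$ by $U_{1,i}$ changes the average in \eqref{eq:key} by at most
$2\nu$.

\subsection{Necessity}
Suppose that $V_1$, say, is not identifying. Choose a scalar function $q$ with
$\max_x\abs{q(x)}=1$ and $\sum_xq(x)V_1(t|x)=0$ for all $t$. Let $P_0$ be uniform,
let $\bar w\eqtri\Exp_0q(X)^2>0$, and put $P_\pm\eqtri(1\pm q/2)P_0$. These are
probability distributions with $\Exp_\pm q(X)=\pm\bar w/2$. Take the selection
system with $\gamma=\kappa/2$. The pair \eqref{eq:target} is the same for the two
sources, and it is achievable for both.

The law of $S_1^n$ is also the same for the two sources, and
\[
\Exp_\pm[q(X_i)\mid S_1^n]=\pm\tfrac12\Exp_0[q(X_i)^2\mid T_{1,i}].
\]
So the two values of $\Exp_\pm[U_{1,i}q(X_i)]$ add up to zero. Suppose that a code
has excess rates and excess distortion at most $\delta$ for both sources. Adding
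the two instances of \eqref{eq:key} gives $2(K+1)\delta\ge\gamma\bar w$. Thus (ii)
fails for small $\delta$, and Theorem~\ref{thm:exist} is proved.

\section{Proof of Theorem \ref{thm:upper}}
In this section $C$ denotes constants depending only on $\alpha$, $K$ and
$D_{\max}$. Fix $\delta>r_l$. For each $\theta'$, fix an $l$-length code as in
\eqref{eq:known}, called the \emph{code of $\theta'$}.

The channels do not depend on the parameter, so the likelihood ratio of all the
variables in a block is that of $X^l$. If
$\alpha l\norm{\theta-\theta'}^2\le\ln l$, then (S2) and the Cauchy-Schwarz
inequality show that the code of $\theta'$ satisfies
\begin{equation}
P_\theta\{D_j>\Delta_j(\theta')+\delta\}\le(l^{-2}\cdot\alpha l)^{1/2}
=\sqrt{\alpha/l}.
\label{eq:change}
\end{equation}

Put $\xi\eqtri\sqrt{(\ln l)/(16\alpha l)}$ and $L\eqtri\lfloor n/l\rfloor$. Let
$\Gamma$ be a net of the unit ball with covering radius $\min\{\xi,1/n\}$ and
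$\ln\abs{\Gamma}\le Cm\ln n$. Write $[\theta]$ for a nearest point of $\Gamma$.
Lemma~\ref{lem:partition} gives $L$ partitions of $\Gamma$ into cells of diameter
at most $2\xi$, such that any $a,a'\in\Gamma$ are separated by a fraction at most
\begin{equation}
\frac{4\sqrt m\,\norm{a-a'}}{\xi}+\frac{2\ln\abs{\Gamma}}{L}
\label{eq:separate}
\end{equation}
of the partitions. If a cell contains $[\theta']$ for some $\theta'\in\Theta$,
attach to it the code of one such $\theta'$. Attach a code of rate zero to every
other cell.
\begin{itemize}
\item \emph{Encoder $k$:}
\begin{enumerate}
\item Project $\hat\theta_k$ onto the unit ball, round it to $a_k\in\Gamma$, and
send $a_k$.
\item On the $t$-th block of length $l$, use the code attached to the cell of
$a_k$ in the $t$-th partition.
\end{enumerate}
\item \emph{Decoder $j$:} Read $a_k$ from the first encoder in $\cK_j$, and choose
the codes by the same rule.
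\end{itemize}

\subsection{Redundancy of the Code}
The $k$-th rate is at most $R_k+\delta+Cm(\ln n)/n$. Let $\theta$ be the true
parameter. By (S3), $\Exp_\theta\norm{a_k-[\theta]}\le C\sqrt{m/n}$. By
\eqref{eq:separate}, the expected fraction of blocks in which some $a_k$ is
separated from $[\theta]$ is at most
\[
C\left(\frac{m}{\xi\sqrt n}+\frac{ml\ln n}{n}\right).
\]
We charge $D_{\max}$ to these blocks and to the fewer than $l$ leftover letters.

In every other block, all terminals use the code attached to the cell of
$[\theta]$. This code does not depend on the data, and it is the code of some
$\theta'$ with $\norm{\theta-\theta'}\le4\xi$. By stationarity, (S1) and
\eqref{eq:change}, its unconditional expected distortion is at most
\[
\Delta_j(\theta)+4\alpha\xi+\delta+D_{\max}\sqrt{\alpha/l}.
\]
Adding the contributions and letting $\delta\downarrow r_l$ gives
\eqref{eq:oracle}.

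Now let the family be regular, and put $y\eqtri\sqrt n/m$. We must show that
$\rho_n\le Cy^{-1/2}$. If $y\le16$, this follows from $\rho_n\le D_{\max}$.
Otherwise take $l=\lceil y\ln y\rceil\le n$. Then $y/2\le l/\ln l\le2y$, so $r_l$
and the first two terms in the parentheses of \eqref{eq:oracle} are at most
$Cy^{-1/2}$. The third is at most $(\ln n)^2/\sqrt n\le Cn^{-1/4}\le Cy^{-1/2}$.
Theorem~\ref{thm:upper} follows.

\section{Proofs of Theorems \ref{thm:common} and \ref{thm:dim}}

\subsection{A Common Lower Bound}\label{sec:lower}
Let $K\ge2$ and let $P_0$ be uniform on $\cX$. Suppose that $q_1,\dots,q_m$ have
disjoint supports, that $\abs{q_a}\le1$, and that for some function $w$
\begin{equation}
\Exp_0[q_a(X)\mid T_0]=0,\qquad
\Exp_0[q_a(X)^2\mid T_0]=w(T_0)/m,\qquad 1\le a\le m.
\label{eq:hyp}
\end{equation}
Then $0\le w\le1$. Put $\bar w\eqtri\Exp_0w(T_0)$, and consider the memoryless
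sources
\[
P_\theta(x)\eqtri P_0(x)\bigl(1+\ip{\theta}{q(x)}\bigr),\qquad
\theta\in[-1/2,1/2]^m .
\]
We rescale the parameter later. By \eqref{eq:hyp}, the law of $T_0$ does not
depend on $\theta$, and
\begin{equation}
\Exp_\theta[q(X)\mid T_0]=w(T_0)\,\theta/m .
\label{eq:mean}
\end{equation}

Let $\sigma<1$ be an upper bound on the coefficients $\sigma(P_\theta)$ of
Lemma~\ref{lem:agree}. Such a bound exists by compactness. Put
$C_1\eqtri2K^2/(1-\sigma)^2$, and take the selection system with
$\gamma\eqtri\kappa/(4+8C_1)$. We show that $\Delta(P_\theta)$ is optimal and that
\begin{equation}
\rho_n\ge c\,\bar w\min\{1,\sqrt m\,n^{-1/4}\},
\label{eq:lower}
\end{equation}
where $c>0$ depends only on $K$ and $\sigma$.

\emph{Step 1: the labels are nearly deterministic.}
Take a code without a link and with rates at most $R_0+\delta$. For each time $i$
and each value of $T_0^n$, define
\[
\pi_{i,\theta}(u)\eqtri P_\theta\{U_{1,i}=u\mid T_0^n\},\qquad
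\pi^*_{i,\theta}\eqtri\max_u\pi_{i,\theta}(u).
\]
Lemma~\ref{lem:agree} gives
\begin{equation}
\beta(\theta)\eqtri\frac1n\sum_{i=1}^n\Exp[1-\pi^*_{i,\theta}]\le C_1\nu(\theta).
\label{eq:beta}
\end{equation}
Fix a continuously differentiable function $\chi$ that is $0$ on $[0,1/2]$ and $1$
on $[3/4,1]$, with $0\le\chi'\le8$. Define
\[
F_i(\theta)\eqtri\sum_u\chi(\pi_{i,\theta}(u))\,u,\qquad
G(\theta)\eqtri\frac1{nm}\sum_{i=1}^n
\Exp\bigl[w(T_{0,i})\ip{\theta}{F_i(\theta)}\bigr].
\]
If $u^*$ is a most likely label, then $F_i(\theta)=\chi(\pi^*_{i,\theta})u^*$. By
\eqref{eq:mean} and the bound $1-\chi(p)\le4(1-p)$,
\begin{align*}
\Exp_\theta[\ip{U_{1,i}}{q(X_i)}\mid T_0^n]
&\le\frac{w(T_{0,i})}{m}\ip{\theta}{u^*}+2(1-\pi^*_{i,\theta})\\
&\le\frac{w(T_{0,i})}{m}\ip{\theta}{F_i(\theta)}+4(1-\pi^*_{i,\theta}).
\end{align*}
The average in \eqref{eq:key} is therefore at most
$G(\theta)+(2+4C_1)\nu(\theta)$. By the choice of $\gamma$,
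\begin{equation}
\Exp_\theta D-\Delta(P_\theta)+K\delta
\ge\frac\kappa2\nu(\theta)
+\gamma\Bigl(\frac{\bar w\norm{\theta}_1}{m}-G(\theta)\Bigr).
\label{eq:two}
\end{equation}
Both terms on the right are nonnegative. Letting $\delta\to0$ shows that
$\Delta(P_\theta)$ is the least achievable distortion.

Suppose now that $\Exp_\theta D\le\Delta(P_\theta)+\delta$ for all $\theta$. Then
\eqref{eq:beta} and \eqref{eq:two} give, for a constant $C_2=C_2(K,\sigma)$,
\begin{equation}
\beta(\theta)\le C_2\delta,\qquad
G(\theta)\ge\bar w\norm{\theta}_1/m-C_2\delta .
\label{eq:both}
\end{equation}

\emph{Step 2: nearly deterministic labels cannot follow the parameter.}
Fix $i$ and the value of $T_0^n$. The letters remain independent under this
conditioning. The score of one letter in a direction $v$ is
$\ip{v}{q(X)}/(1+\ip{\theta}{q(X)})$. By \eqref{eq:hyp}, it has conditional mean
zero and conditional second moment at most $2\norm{v}^2/m$. The Cauchy-Schwarz
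inequality gives
\begin{equation}
\abs{\ip{v}{\nabla_\theta\pi_{i,\theta}(u)}}\le\norm{v}\sqrt{2n/m}.
\label{eq:score}
\end{equation}

Let $\operatorname{Av}$ denote the uniform average over $\theta\in[-\eta,\eta]^m$,
where $\eta\le1/2$. Let $v(u,\theta)$ have the coordinates
$u_a(\eta^2-\theta_a^2)/2$, so that $\norm{v(u,\theta)}\le\eta^2\sqrt m/2$.
Integration by parts in each coordinate, followed by \eqref{eq:score}, yields
\begin{align*}
\operatorname{Av}\ip{\theta}{F_i(\theta)}
&=\operatorname{Av}\sum_u\chi'(\pi_{i,\theta}(u))
\ip{v(u,\theta)}{\nabla_\theta\pi_{i,\theta}(u)}\\
&\le\eta^2\sqrt n\,\operatorname{Av}\sum_u\chi'(\pi_{i,\theta}(u))\\
&\le32\,\eta^2\sqrt n\,\operatorname{Av}(1-\pi^*_{i,\theta}).
\end{align*}
The last step holds because at most one label has $\chi'(\pi_{i,\theta}(u))\ne0$,
and in that case $\pi^*_{i,\theta}<3/4$.

Multiply by $w(T_{0,i})/m$, and average over $i$ and over $T_0^n$, whose law does
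not depend on $\theta$. This gives
$\operatorname{Av}G\le32\eta^2(\sqrt n/m)\operatorname{Av}\beta$. Since
$\operatorname{Av}\norm{\theta}_1/m=\eta/2$, it follows from \eqref{eq:both} that
\[
\frac{\bar w\eta}{2}\le C_2\delta\Bigl(1+\frac{32\eta^2\sqrt n}{m}\Bigr).
\]
The choice $\eta=\frac12\min\{1,\sqrt m\,n^{-1/4}\}$ proves \eqref{eq:lower}.

\subsection{Proof of Theorem \ref{thm:common}}
Consider a Markov family of order $s$ with transition probabilities at least
$\mu>0$. Every block of length $s$ has probability at least $\mu^s$, so the
transition probabilities are Lipschitz functions of $\theta$. In the sum in (S2),
the first $s$ letters contribute a factor at most $\mu^{-s}$. Each later letter
contributes a factor at most $1+C\norm{\theta-\theta'}^2$. This proves (S2).

Estimate each coordinate of $\theta$ by \eqref{eq:estimator}, with $f$ an
indicator function. The estimator is unbiased. The chains mix geometrically,
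uniformly in $\theta$, so its Doob martingale along the pairs $(X_i,T_{k,i})$ has
increments $O(1/n)$. Azuma's inequality gives (S3). Hence the family is smooth.

If $V_0$ is identifying, the same estimator can be formed from $T_0^n$, and then
all encoders have the same estimate. In that case the code of
Section~\ref{sec:linkcode} needs no link, which proves (a).

If $V_0$ is not identifying, then $K\ge2$. Choose a scalar $q$ with
$\max_x\abs{q(x)}=1$ and $\sum_xq(x)V_0(t|x)=0$ for all $t$. Then \eqref{eq:hyp}
holds with $m=1$ and $\bar w>0$, and \eqref{eq:lower} is the lower bound in (b).
The sources $P_\theta$ with the targets \eqref{eq:target} form a Markov family of
order zero, which is regular by \eqref{eq:selregular}. Theorem~\ref{thm:upper}
gives the upper bound. The remaining assertions were proved in
Sections~\ref{sec:selection} and~\ref{sec:lower}.

\subsection{Proof of Theorem \ref{thm:dim}}\label{sec:dim}
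Let $\cX$ consist of the $2m$ signed coordinate vectors of $\Real^m$, and let
$q(x)=x$. Independently for $k=1,2$, let $T_k$ equal $X$ with probability $1/2$
and be a fresh uniform letter otherwise. Both channels are identifying. The common
part is constant, and \eqref{eq:hyp} holds with $w=1$.

Here $\sigma(P_\theta)$ is the maximal correlation of $S_1$ and $S_2$. Let $f$ be
a function of $S_k$, and put $\bar f(t)\eqtri\Exp[f\mid T_k=t]$. Then
$\Exp[f\mid X]=\bar f(X)/2+\text{const}$, so
\[
\operatorname{Var}\Exp[f\mid X]=\tfrac14\operatorname{Var}\bar f(X)
\le\tfrac12\operatorname{Var}\bar f(T_k)\le\tfrac12\operatorname{Var}f .
\]
Since $S_1$ and $S_2$ are independent given $X$, we may take $\sigma=1/2$. Thus
\eqref{eq:lower} holds with an absolute constant.

Use $\vartheta\eqtri\theta/\sqrt m$ as the parameter of the family. The target is
$1/2+\gamma(1-\norm{\theta}_1/m)$, which is $1$-Lipschitz in $\vartheta$. The bound
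\begin{equation}
\sum_x\frac{P_\theta(x)^2}{P_{\theta'}(x)}\le1+\frac{2\norm{\theta-\theta'}^2}{m}
\label{eq:chi}
\end{equation}
gives (S2). The estimator $(2\sqrt m/n)\sum_iT_{k,i}$ is unbiased for $\vartheta$
and averages independent vectors of norm $2\sqrt m$. The norm of its error has
mean at most $2\sqrt{m/n}$, and one letter changes that norm by at most
$4\sqrt m/n$. The bounded differences inequality gives (S3). By
\eqref{eq:selregular}, the family is regular with an absolute constant. The upper
bound on $\rho_n$ follows from Theorem~\ref{thm:upper} and $D_{\max}\le4$.

With a link of size $2^m$, the first encoder computes a sign vector $u$ of
$\hat q\eqtri(2/n)\sum_iT_{1,i}$. It sends $u$ over the link and also to the
decoder. Both encoders then use covering codes for the bits with label $u$. With
$\bar q\eqtri(1/n)\sum_iX_i$, the excess distortion is at most
\[
\Exp\norm{\hat q-\theta/m}_1+\Exp\norm{\hat q-\bar q}_1\le5\sqrt{m/n},
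\]
and the excess rates are $O((m+\log n)/n)$. This gives the bound on $\rho_n(2^m)$
for $m\le n$. For $m>n$ the bound is trivial.

\section{Proof of Theorem \ref{thm:link}}
Constants in this section may depend on the family.

\subsection{A Link of Size $m+1$}\label{sec:linkcode}
By (S3), we can choose $t=A\sqrt{(\ln n)/n}$ so that, for large $n$, all estimates
are within $t$ of $\theta$ except with probability $K/n$. For $b=0,\dots,m$,
consider the grid of cubes with vertex set
\[
5bt\,(1,\dots,1)+5(m+1)t\,\mathbb Z^m .
\]
Each coordinate of $\hat\theta_1$ is within $2t$ of a wall of at most one grid.
Hence, in some grid $b$, the point $\hat\theta_1$ is farther than $2t$ from every
wall. The first encoder sends the least such $b$ over the link. If all estimates
are within $t$ of $\theta$, they lie in the cube of grid $b$ that contains
$\theta$.

Let $l\eqtri\lfloor n/A'\rfloor$, where the integer $A'$ is so large that
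$\alpha lm(5(m+1)t)^2\le\ln l$ for large $n$. Fix $\delta>r_l$. Attach to each cube
that meets $\Theta$ the code of one parameter in it. Each encoder names the cube of
its estimate, or reports that this cube misses $\Theta$, with $O(\log n)$ bits. It
then applies the attached code to $A'$ consecutive blocks.

When the estimates are accurate, the common code is one of $m+1$ codes determined
by $\theta$. Apply \eqref{eq:change} to each of them. The excess distortion is at
most
\[
\delta+O(t)+D_{\max}\Bigl((m+1)\sqrt{\alpha/l}+(K+A')/n\Bigr),
\]
and the excess rates are at most $\delta+O((\log n)/n)$. Regularity gives (a). If
all encoders have the same estimate, each can compute $b$, and no link is needed.

\subsection{A Link of Size at Most $m$}
Let a source letter consist of three independent samples
$X^{(0)},X^{(1)},X^{(2)}$ from the law $P_\theta$ of Section~\ref{sec:dim}. Put
$T_k=X^{(k)}$ for $k=1,2$, and take the selection system with $q=X^{(0)}$ and
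$\gamma=1$. The estimates of Section~\ref{sec:dim}, now with the estimator
$(\sqrt m/n)\sum_iT_{k,i}$, show that the family is regular.

Take a code with a link of size $B\le m$ and redundancy at most $\delta$. Put
$\delta'\eqtri3\delta+2(\log B)/n$. The label $\hat U_i$ is independent of
$X_i^{(0)}$, so \eqref{eq:key} gives
\begin{equation}
\kappa\nu(\theta)\le\delta',\qquad
\frac1{nm}\sum_{i=1}^n\Exp_\theta\bigl[\norm{\theta}_1-\ip{\theta}{\hat U_i}\bigr]
\le\delta' .
\label{eq:linkboth}
\end{equation}
Let $\eta\eqtri\frac12n^{-B/(2B+2)}$. It suffices to prove $\delta'\ge c\eta$.

Place a grid on $[-\eta,\eta]^B\times\{0\}^{m-B}$ with $\lceil4\eta\sqrt n\rceil$
equal steps on each side. It has at most $(8\eta\sqrt n)^B=4^B/(2\eta)$ points.
Call two points neighbors if they differ by at most one step in every coordinate.
Neighbors satisfy $\norm{\theta-\theta'}^2\le m/(4n)$. By \eqref{eq:chi}, their
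laws of $S_2^n$ have total variation distance at most
$\frac12\sqrt{e^{1/2}-1}<1/2$.

Color each grid point with a value $b$ for which $P_\theta\{\omega=b\}\ge1/B$. The
Hex theorem \cite{Gale} states that, in every coloring of such a $B$-dimensional
grid with colors $1,\dots,B$, some color $b$ contains a path of neighbors joining
the two faces perpendicular to the $b$-th axis. Fix such a simple path, from
$\theta^-$ with $\theta^-_b=-\eta$ to $\theta^+$ with $\theta^+_b=\eta$.

Let $\mu_i(\theta)$ be the probability that $U_{2,i}(S_2^n,b)$ has $b$-th
coordinate $+1$. Since $\omega$ is independent of $S_2^n$, \eqref{eq:linkboth}
implies
\[
\frac1n\sum_i\mu_i(\theta^-)\le B\Bigl(\frac{m\delta'}{2\eta}
+\frac{\delta'}{\kappa}\Bigr).
\]
The same bound holds for the average of $1-\mu_i(\theta^+)$. If this bound exceeds
$1/16$, then $\delta'\ge c\eta$, as required.

Otherwise, at least half of the times $i$ have $\mu_i(\theta^-)<1/4$ and
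$\mu_i(\theta^+)>3/4$. For each such $i$, some point of the path has
$1/4\le\mu_i\le3/4$. At that point $U_{1,i}\ne U_{2,i}$ with probability at least
$1/(4B)$, because $(\omega,U_{1,i})$ is independent of $S_2^n$. Summing over the
path gives
\[
\frac1{8B}\le\sum_{\theta\text{ on the path}}\nu(\theta)
\le\frac{4^B}{2\eta}\cdot\frac{\delta'}{\kappa}.
\]
Again $\delta'\ge c\eta$, which proves (b).

\appendix

\begin{lemma}\label{lem:selection}
There is an absolute constant $\kappa\in(0,1)$ with the following property. In a
selection system, take encoders with rates at most $R_0+\delta$, where
$\delta\ge0$, and a link of size $B$. Then there are mappings
$U_{k,i}(S_k^n,\omega)$, depending only on the encoders, for which \eqref{eq:key}
holds for every memoryless source and every decoder.
\end{lemma}

\begin{IEEEproof}
Let $I_k$ be the codeword of the $k$-th encoder. Condition on $X^n$, on $\omega$,
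and on all $T_k^n$ and $I_k$. Then $(N_1^n,\dots,N_K^n)$ is uniform on a product
$\cF_1\times\dots\times\cF_K$. Here $\cF_k$ is the set of bit arrays that produce
$I_k$ from $(T_k^n,\omega)$ and, if $k=1$, also produce $\omega$. This set is a
function of $(S_k^n,\omega)$ that does not involve the law of the source.

Let $p_{k,i,u}\in[0,1/2]$ be the frequency in $\cF_k$ of the rarer value of the bit
with time $i$ and label $u$. Let $U_{k,i}$ be the first $u$ minimizing
$p_{k,i,u}$. By subadditivity of entropy,
\begin{equation}
\sum_{i,u}\Exp[1-h(p_{k,i,u})]\le I(N_k^n;I_k,\omega\mid T_k^n)
\le n(R_0+\delta)+\log B .
\label{eq:rate}
\end{equation}
The conditioning fixes the output of the decoder. Hence its $k$-th bit at time $i$
is wrong with probability at least $\Exp p_{k,i,\hat U_i}$.

Put $\lambda\eqtri\log3$ and $g_a(p)\eqtri p+a(1-h(p))/\lambda$ on $[0,1/2]$. The
function $g_1$ has its unique minimum $1/4+R_0/\lambda$ at $p=1/4$. Also
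$g_2\ge g_1$, with equality only at $p=1/2$. So $\kappa\eqtri\min g_2-\min g_1$
lies in $(0,1)$. If $\hat U_i\ne U_{k,i}$, two different labels $u$ satisfy
$p_{k,i,u}\le p_{k,i,\hat U_i}$. Therefore, in all cases,
\[
p_{k,i,\hat U_i}+\frac1\lambda\sum_u\bigl(1-h(p_{k,i,u})\bigr)
\ge\frac14+\frac{R_0}{\lambda}+\kappa\one\{\hat U_i\ne U_{k,i}\}.
\]
Take expectations, average over $i$, and sum over $k$. By \eqref{eq:rate} and
$\lambda>1$, the bit errors contribute at least
$K/4+\kappa\nu-K(\delta+(\log B)/n)$ to $\Exp D$. Adding the second term of the
distortion gives \eqref{eq:key}.
\end{IEEEproof}

The next lemma is a derandomized form of the partition of \cite{CCGGP}.

\begin{lemma}\label{lem:partition}
Let $\Gamma\subset\Real^m$ be finite, let $\xi>0$, and let $L\ge1$. There are $L$
partitions of $\Gamma$ into cells of diameter at most $2\xi$ such that, for all
$a,a'\in\Gamma$, the fraction of partitions separating $a$ from $a'$ is at most
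\eqref{eq:separate}.
\end{lemma}

\begin{IEEEproof}
Draw independent uniform centers from the $\xi$-neighborhood of $\Gamma$, and
assign each point to the first center within distance $\xi$. Let $B_a$ be the ball
of radius $\xi$ about $a$, and let $v_m$ be the volume of the unit ball. Each line
parallel to $a-a'$ meets $B_a\setminus B_{a'}$ in length at most $\norm{a-a'}$.
Since $v_{m-1}/v_m\le\sqrt m$, the points $a,a'$ are separated with probability
\[
p=\frac{\operatorname{vol}(B_a\triangle B_{a'})}
{\operatorname{vol}(B_a\cup B_{a'})}
\le\frac{2\norm{a-a'}v_{m-1}}{\xi v_m}
\le\frac{2\sqrt m\,\norm{a-a'}}{\xi}.
\]
Take $L$ independent partitions, and let $W$ count those that separate $a,a'$.
Then $\Exp e^W\le e^{2Lp}$, so $W>2Lp+2\ln\abs{\Gamma}$ with probability at most
$\abs{\Gamma}^{-2}$. There are fewer than $\abs{\Gamma}^2$ pairs, so some outcome
works for all of them.
\end{IEEEproof}

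The last lemma is a multiterminal form of the argument in \cite{Wit}.

\begin{lemma}\label{lem:agree}
Let $K\ge2$, and let the source be memoryless with a law $P$ of full support. On
the space $L^2$ of functions of $(S_1,\dots,S_K)$, let $\Pi_k$ be conditional
expectation given $S_k$, and let $\Pi_0$ be conditional expectation given $T_0$.
Let $\sigma(P)$ be the operator norm of $\Pi_K\cdots\Pi_1-\Pi_0$. Then $\sigma(P)$
is continuous in $P$ and less than one. Moreover, any functions $U_k(S_k^n)$ with
values in a common finite set satisfy
\[
\Exp\Bigl[1-\max_u\Pr\{U_1=u\mid T_0^n\}\Bigr]
\le\frac{2K^2}{(1-\sigma(P))^2}\Pr\{U_1,\dots,U_K\text{ are not all equal}\}.
\]
\end{lemma}

\begin{IEEEproof}
Norms in this proof are $L^2$ norms. Put $A\eqtri\Pi_K\cdots\Pi_1$, so that
$A\Pi_0=\Pi_0A=\Pi_0$. If $\norm{Af}=\norm{f}$, every $\Pi_k$ fixes $f$, so $f$ is
a function of each $S_k$ alone. Since $K\ge2$, it does not depend on the bits. It
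is therefore constant on connected components, that is, a function of $T_0$. The
space has finite dimension, so $\sigma(P)<1$. Continuity holds because the support
does not depend on $P$.

Split each factor of the $n$-fold tensor product into the range and the kernel of
$\Pi_0$. The resulting orthogonal summands are invariant under $A^{\otimes n}$.
This operator is the identity on functions of $T_0^n$, and it has norm at most
$\sigma(P)$ on every other summand.

Let $f_k$ be the indicator vector of $U_k$, let $g\eqtri f_1-\Exp[f_1\mid T_0^n]$,
and let $p$ be the probability that the $U_k$ are not all equal. Telescoping the
product of projections gives
\[
(1-\sigma(P))\norm{g}\le\norm{f_1-A^{\otimes n}f_1}
\le\sum_k\norm{f_1-\Pi_k^{\otimes n}f_1}
\le\sum_k\norm{f_1-f_k}\le K\sqrt{2p}.
\]
Finally, $\norm{g}^2=\Exp[1-\sum_u\Pr\{U_1=u\mid T_0^n\}^2]$, which is at least the
left side of the claimed inequality.
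\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{KKU} S.~Kuzuoka, A.~Kimura, and T.~Uyematsu, ``Universal coding of
ergodic sources for multiple decoders with side information,''
arXiv:1004.3085, 2010.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source
coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, 1976.
\bibitem{HB} C.~Heegard and T.~Berger, ``Rate distortion when side information
may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{CEO} T.~Berger, Z.~Zhang, and H.~Viswanathan, ``The CEO problem,''
\emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{CK80} I.~Csisz\'ar and J.~K\"orner, ``Towards a general theory of source
networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.
\bibitem{Kieffer} J.~C. Kieffer, ``Some universal noiseless multiterminal source
coding theorems,'' \emph{Information and Control}, vol.~46, 1980.
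\bibitem{Oohama} Y.~Oohama, ``Universal coding for correlated sources with linked
encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{RM} A.~Reani and N.~Merhav, ``Universal quantization for separate
encodings and joint decoding of correlated sources,'' arXiv:1411.3597, 2014.
\bibitem{JVW} S.~Jalali, S.~Verd\'u, and T.~Weissman, ``A universal scheme for
Wyner-Ziv coding of discrete sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
2010.
\bibitem{DW} A.~Dembo and T.~Weissman, ``The minimax distortion redundancy in
noisy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{DUDE} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J.
Weinberger, ``Universal discrete denoising: Known channel,'' \emph{IEEE Trans.
Inf. Theory}, vol.~51, 2005.
\bibitem{Rissanen} J.~Rissanen, ``Universal coding, information, prediction, and
estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
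\bibitem{CEG} P.~A. Chou, M.~Effros, and R.~M. Gray, ``A vector quantization
approach to universal noiseless coding and quantization,'' \emph{IEEE Trans. Inf.
Theory}, vol.~42, 1996.
\bibitem{MW} A.~Mahmood and A.~B. Wagner, ``Minimax rate-distortion,''
\emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell,
``Reproducibility in learning,'' in \emph{Proc. STOC}, 2022.
\bibitem{HIKLY} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye,
``Replicability in high dimensional statistics,'' in \emph{Proc. FOCS}, 2024.
\bibitem{CMY} Z.~Chase, S.~Moran, and A.~Yehudayoff, ``Stability and
replicability in learning,'' in \emph{Proc. FOCS}, 2023.
\bibitem{DPVV} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran,
``List and certificate complexities in replicable learning,'' in \emph{Proc.
NeurIPS}, 2023.
\bibitem{CCGGP} M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin,
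``Approximating a finite metric by a small number of tree metrics,'' in
\emph{Proc. FOCS}, 1998.
\bibitem{Wit} H.~S. Witsenhausen, ``On sequences of pairs of dependent random
variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than
mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, 1973.
\bibitem{CKbook} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Gale} D.~Gale, ``The game of Hex and the Brouwer fixed-point theorem,''
\emph{Amer. Math. Monthly}, vol.~86, 1979.
\end{thebibliography}

\end{document}
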